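# Locally Private Contextual Bandits with Many Auxiliary Sources: The Price of Not Knowing Which Ones Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric contextual multi-armed bandits under local differential privacy (LDP) with an arbitrary number of covariate-shifted auxiliary sources. Without privacy, a source that misses a region does no harm there. Under LDP it adds noise everywhere, so the server has to learn which sources to use. We determine the resulting minimax regret, up to a logarithmic factor, for every profile of source qualities and with constants free of the number of sources. Not knowing which sources are informative can cost a polynomial factor, although all sources have the same reward functions. Sequential interaction can reduce this cost by a polynomial factor, but cannot always remove it. When informative sources are rare, the regret reaches a plateau that does not depend on their number, and under strong covariate shift the exponent of the interactive plateau is free of the dimension. The upper bound is attained by a policy that visits the sources once, in any order, and audits each on the region that its predecessors left unresolved.

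*Keywords:* local differential privacy, contextual multi-armed bandit, covariate shift, adaptation, interactive mechanisms

## 1 Introduction

A contextual multi-armed bandit (MAB) policy can be started from data logged elsewhere. Under covariate shift, these sources share the reward functions of the target problem and differ in the contexts and arms that they cover. Their value in nonparametric problems is well understood when raw data are available (Kpotufe and Martinet, 2021; Suk and Kpotufe, 2021; Cai et al., 2024).

Ma et al. (2025) introduced the version of this problem in which every user is protected by local differential privacy (LDP). They found the minimax regret for $M$ sources in the high-privacy regime, up to logarithmic factors. Their policy attains it without knowing the quality of any source, by estimating a weight for each source in each bin. The constants in their bounds depend on $M$, so the theory describes a fixed number of sources.

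Private data, however, often come from many small sites. Without privacy their records can be merged, since a site with no users in a bin contributes nothing to that bin. Under LDP every user contributes noise to every bin. The useful sites must then be found from private messages, and each may be too small to be recognized.

Polynomial costs of adaptation are known when sources differ in their conditional laws or parameters (Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026; Chakraborty and Maity, 2026). For non-private regression with many covariate-shifted sources, Xu et al. (2026) give conditions under which the oracle rate is attained adaptively. Auddy et al. (2024) treat adaptive private transfer under posterior drift. We know of no result on the cost of adaptation that local privacy creates under pure covariate shift.

We therefore ask three questions: *(i) What are many private sources worth to a server that does not know which of them are informative? (ii) Does it help to query the sources interactively? (iii) Does the order in which they are consulted matter?* The last question is prompted by the experiments of Ma et al. (2025), in which the order has a marked effect.

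Our contributions are the following. *(i)* We prove minimax lower bounds for every $M$ and every profile of source qualities. They cover interactive mechanisms, non-interactive mechanisms, and sources whose ranking varies over the context space. *(ii)* We match all three bounds within a factor $\log^4 n$, where $n$ is the total sample size, by policies that need not know the profile. *(iii)* We show that the three rates can be polynomially separated from each other and from the rate for known sources. *(iv)* We show that the order of the sources affects the minimax regret by at most the same logarithmic factor.

Section 2 gives the model, the bounds and the policy. Section 3 evaluates the rates when informative sources are rare, and Section 4 concludes. All proofs are in the supplement.

**Notation.** We write $[K]=\{1,\dots,K\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is a Euclidean ball. The letters $c,C$ denote positive constants that may change between lines. They never depend on $M$, the sample sizes, the privacy budgets or the source qualities.

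## 2 Locally Private Bandits with Many Sources

### 2.1 Preliminaries

**Contextual bandits.** Fix $\mathcal X=[0,1]^d$ and $K\ge2$ arms. Each of $n_{\mathrm P}$ independent target users has a context $X\sim \mathrm P_X$, pulls an arm $A$, and receives a reward $Y\in[0,1]$ with conditional mean $f_A(X)$. Let $f_{(1)}=\max_k f_k$. Let $f_{(2)}(x)$ be the largest $f_k(x)$ strictly below $f_{(1)}(x)$, or $f_{(1)}(x)$ if there is none. If user $t$ follows the possibly randomized rule $\pi_t$, the regret is
$$
R(\pi)=\sum_{t=1}^{n_{\mathrm P}}\int\sum_{k=1}^K\pi_t(k\mid x)\{f_{(1)}(x)-f_k(x)\}\,d\mathrm P_X(x).
$$

**Assumption 2.1** (Target distribution).

1. Every $f_k$ is $C_L$-Lipschitz.
2. $\underline c\,r^d\le \mathrm P_X(B(x,r))\le\overline c\,r^d$ for $x\in\mathcal X$ and $r\in(0,1]$.
3. $\mathrm P_X(0<f_{(1)}-f_{(2)}\le\Delta)\le C_\beta\Delta^\beta$ for $\Delta\in(0,1]$.

These are the conditions of Ma et al. (2025). We take $\beta\in(0,1]$; with two arms, $\beta>1$ forces one arm to be optimal everywhere (Rigollet and Zeevi, 2010). To avoid degenerate classes, we suppose that the uniform distribution satisfies condition 2 and that $C_\beta\ge 2d/(C_L\wedge1)$.

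**Privacy.** Source $m\in[M]$ has $n_m\ge1$ users with independent records $Z=(X,A,Y)\sim\mathrm Q_m$. The law of $Y$ given $(X,A)$ is the same as in the target. The target has index $0$, so $n_0=n_{\mathrm P}$. Dataset $m$ has a privacy budget $\varepsilon_m\in(0,1]$, and we put
$$
N_m=n_m\varepsilon_m^2,\qquad n=\sum_{m=0}^Mn_m .
$$
A Markov kernel $T$ into a standard Borel space is $\varepsilon$-LDP if $T(\cdot\mid z)\le e^\varepsilon T(\cdot\mid z')$ for all $z,z'$.

**Definition 2.2** (Policies). At each step, a policy in $\Pi$ selects a dataset $m$ and an $\varepsilon_m$-LDP kernel, through which the next user of that dataset reports her record. A target user is also given her rule $\pi_t$. These choices may depend on earlier messages and on public randomness. Each user reports at most once. In the subclass $\Pi^{\rm ni}$, the kernels of the auxiliary users depend on the public randomness only.

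Thus $\Pi$ allows any adaptive interleaving of the datasets, and $\Pi^{\rm ni}$ still allows interaction with the target users.

**Distribution shift.** A *profile* is a list of transfer exponents $\gamma_m\ge0$ and coefficients $\kappa_m\in[0,1]$, for $m\in[M]$. A *grouping* is a partition of $[M]$ such that $N_m\le2N_{m'}$ whenever $m,m'$ lie in the same group. It records which sources the server cannot tell apart in advance. A *relabelling* is a permutation $\sigma$ of $[M]$ that preserves every group.

**Definition 2.3** (Coverage). Fix a profile, a grouping and $c_0\in(0,1/2]$. Consider the condition
$$
\mathrm Q_m\big(X\in B(x,r),A=k\big)\ge\frac{c_0}{K}\,\kappa_{\sigma(m)}\,r^{\gamma_{\sigma(m)}}\,\mathrm P_X(B(x,r))\quad\text{for all }m\in[M],\ k\in[K].\tag{1}
$$
The class $\Lambda^{\rm glo}$ consists of the instances satisfying Assumption 2.1 for which one relabelling satisfies (1) for all $x\in\mathcal X$ and $r\in(0,1]$. In the larger class $\Lambda^{\rm loc}$, the relabelling may depend on the ball.

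Condition (1) is obtained by multiplying the transfer and exploration conditions of Ma et al. (2025). If the groups are singletons, the quality of each source is known. In the *size grouping*, which groups sources by $\lceil\log_2N_m\rceil$, the server can distinguish them only by effective size.

### 2.2 Minimax Optimal Regret Bound

We consider three problems, indexed by $\eta\in\{1,\tfrac12,0\}$:
$$
\mathcal R_1=\inf_{\Pi}\sup_{\Lambda^{\rm glo}}\mathbb E R(\pi),\qquad
\mathcal R_{1/2}=\inf_{\Pi^{\rm ni}}\sup_{\Lambda^{\rm glo}}\mathbb E R(\pi),\qquad
\mathcal R_0=\inf_{\Pi}\sup_{\Lambda^{\rm loc}}\mathbb E R(\pi).
$$
Define $s_m(r)=\sqrt{N_m}\,\kappa_m r^{d+\gamma_m}$, and let $\bar s_m(r)$ be the average of these numbers over the group of $m$.

**Definition 2.4** (Hard pairs). A pair $(r,v)$ with $0<r\le1$ and $1\le v\le r^{\beta-d}$ is *$\eta$-hard* if
$$
\text{(a) } N_0r^{2d}\le r^{-2},\qquad
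\text{(b) }\sum_{m=1}^M\bar s_m(r)^2\le r^{-2},\qquad
\text{(c) }\sum_{m=1}^M s_m(r)^2\,\mathbf 1\{s_m(r)v^\eta>1\}\le r^{-2}.
$$
Let $\rho_\eta=\sup\{vr^{1+d}:(r,v)\text{ is $\eta$-hard}\}$.

**Theorem 2.5** (Lower bound). *For every $M$, every profile, every grouping and $\eta\in\{1,\frac12,0\}$,*
$$
\mathcal R_\eta\ge c\,n_{\mathrm P}\rho_\eta,
$$
*where $c>0$ depends only on $d$ and $C_L$.*

**Theorem 2.6** (Upper bound). *The policy $\pi^\eta$ of Section 2.3 belongs to $\Pi$, and to $\Pi^{\rm ni}$ if $\eta<1$. On every instance of $\Lambda^{\rm glo}$ (of $\Lambda^{\rm loc}$ if $\eta=0$),*
$$
R(\pi^\eta)\le C\,n_{\mathrm P}\rho_\eta\log^4n
$$
*with probability at least $1-n^{-2}$, and also in expectation. The constant $C$ depends only on $d,K,C_L,C_\beta,\underline c,\overline c,c_0$. For the size grouping, the policy uses neither $\beta$ nor the profile.*

The proofs are in Sections S1 and S3. The lower bound allows the policy to know the profile. Hence, for the size grouping, one policy is near-optimal for all profiles at once.

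To interpret the rate, think of $v$ bins of width $r$ in which the arms differ by $r$. Leaving them unresolved costs $vr^{1+d}$ per user, and the margin condition permits $v\le r^{\beta-d}$. The number $s_m(r)$ is the signal-to-noise ratio with which source $m$ reports the mass of one bin, and resolving a bin takes a total squared ratio of $r^{-2}$.

Condition (a) says that the target data are insufficient, and (b) that pooling within groups is insufficient. Condition (c) says that the sources that can be *recognized* are insufficient. An interactive server can ask whether a user lies in the union of the $v$ bins, which multiplies the ratio by $v$. A non-interactive server adds $v$ noisy counts and gains $\sqrt v$. If the informative sources change from bin to bin, there is no gain.

For singleton groups, (b) implies (c), and the three rates equal the benchmark for known sources. For any grouping we have $\sum_m s_m^2/M\le\sum_m\bar s_m^2\le\sum_m s_m^2$. So for bounded $M$ all three rates are of order
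$$
1\wedge\Big\{N_0+\sum_{m=1}^M(\kappa_m^2N_m)^{\frac{2+2d}{2+2d+2\gamma_m}}\Big\}^{-\frac{1+\beta}{2+2d}},\tag{2}
$$
which is the rate of Ma et al. (2025). Section 3 shows that they separate as $M$ grows.

### 2.3 Upper Bound Methodology

#### 2.3.1 Overview

Let $L=\lceil\log_2n\rceil$. For $\ell\in[L]$, the *bins* of level $\ell$ are the dyadic cubes of side $h_\ell=2^{-\ell}$ that partition $\mathcal X$. A *cell* is a pair $I=(B,k)$ of a bin and an arm. We write $Z\in I$ when $X\in B$ and $A=k$.

The policy first uses the sources to *certify* as many cells as possible, that is, to estimate $f_k$ on $B$ within $O(h_\ell)$. Each source is weighted by its mass on the cells that are still uncertified. The target users then explore only where certificates are missing. We set
$$
\tau=C_\tau L^{3/2},\qquad H_\ell=\tau/h_\ell,\qquad C_1=2+2C_L\sqrt d,
$$
where $C_\tau\ge1$ is a large constant depending on $d$ and $K$.

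#### 2.3.2 Estimating Reward Functions

A *query* is a finite family of functions $\phi_i(z)\in[0,1]$ with $\sum_i\phi_i(z)\le2L$. A user of dataset $m$ answers with conditionally independent signs $\tilde Z^i\in\{\pm1\}$ satisfying
$$
\mathbb E[\tilde Z^i\mid Z]=\alpha_m\phi_i(Z),\qquad\alpha_m=\varepsilon_m/(6L).
$$
This is a form of randomized response (Erlingsson et al., 2014; Duchi et al., 2018). Relative to fair signs, every answer has likelihood ratio $\prod_i(1+\alpha_m\phi_i(Z)\tilde Z^i)\in[1-\varepsilon_m/3,\,e^{\varepsilon_m/3}]$. The mechanism is therefore $\varepsilon_m$-LDP.

The *statistic* of a batch of users for $\phi_i$ is the batch average of $\sqrt{N_m}\tilde Z^i/\alpha_m$. The *histogram query* consists of $\mathbf 1\{Z\in I\}$ and $Y\mathbf 1\{Z\in I\}$ for all cells of all levels.

Split each source into three batches of size at least $n_m/5$. If $n_m\le2$, put all its users in the third batch. When batch $i$ answers the histogram query, call its two statistics $U^{(i)}_m(I)$ and $V^{(i)}_m(I)$. The first has mean
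$$
q_m(I)=\sqrt{N_m}\,\mathrm Q_m(Z\in I).
$$
The first and third batches always answer the histogram query. A nonzero vector $w\in[0,\infty)^M$ *certifies* a cell $I$ of level $\ell$ if
$$
\sum_mw_mU_m^{(3)}(I)\ge H_\ell\|w\|,\quad\text{and we then set}\quad
\hat f(I)=\frac{\sum_mw_mV^{(3)}_m(I)}{\sum_mw_mU^{(3)}_m(I)}.\tag{3}
$$

#### 2.3.3 Auditing Sources

Let $S$ be the current set of uncertified cells at some level. The second batch of source $m$ gives an estimate $\hat q_m$ of
$$
\bar q_m=|S|^{-1}\sum_{I\in S}q_m(I).
$$

- For $\eta=1$, its users are asked whether $Z$ lies in some cell of $S$, with one such question per level. Then $\hat q_m$ is the resulting statistic divided by $|S|$.
- For $\eta=\frac12$, they answer the histogram query, and $\hat q_m=|S|^{-1}\sum_{I\in S}U_m^{(2)}(I)$.

> **Algorithm 1** (Jump-start for $\eta\in\{1,\frac12\}$, run at all levels $\ell$ simultaneously).
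>
> Let $S$ be the set of all cells of level $\ell$, and let $m_1=1$. Stop at this level if $S$ becomes empty. For $m=1,\dots,M$:
>
> 1. *Screen.* Certify and remove from $S$ each $I$ with $U^{(1)}_m(I)\ge H_\ell$, setting $\hat f(I)=V_m^{(1)}(I)/U_m^{(1)}(I)$.
> 2. *Audit.* Compute $\hat q_m$ and set $w_m=\hat q_m\mathbf 1\{\hat q_m\ge2\tau|S|^{-\eta}\}$.
> 3. *Certify.* Remove from $S$ the cells certified by $(w_{m_1},\dots,w_m)$, padded with zeros.
> 4. *Restart.* If this vector has norm at least $16H_\ell$, set $m_1=m+1$.
>
> Finally, remove from $S$ the cells certified by a pooling vector.

For the size grouping, the *pooling vectors* are the indicator vectors of the groups. For any other grouping there is one pooling vector, $(\bar s_m(h_\ell/4))_{m\in[M]}$.

For $\eta=0$, all batches answer the histogram query. The loop is replaced by trying, for each cell $I$, the vector with entries $w_m=U_m^{(2)}(I)\mathbf 1\{U_m^{(2)}(I)\ge2\tau\}$. In all three versions, a source with $n_m\le2$ is neither screened nor audited and has $w_m=0$, so it enters through pooling only.

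The following two statements hold on an event of probability at least $1-n^{-2}$, defined in Section S2.

**Proposition 2.7.** *Every certified cell $I=(B,k)$ of level $\ell$ satisfies $\sup_{x\in B}|\hat f(I)-f_k(x)|\le C_1h_\ell$.*

**Proposition 2.8.** *There is $\lambda\ge1$ with $\lambda^{1+d}\le CL^3$ such that the following holds. Let $S^\ell$ be the final uncertified set at level $\ell$, and put $r_\ell=h_\ell/4$ and $v_\ell=|S^\ell|\wedge r_\ell^{\beta-d}$. If $S^\ell\neq\varnothing$, then $(r_\ell/\lambda,v_\ell)$ satisfies conditions (b) and (c).*

#### 2.3.4 Eliminating Arms

Call a bin *complete* if the jump-start certified all its $K$ cells. Let $\mathcal A(\mathcal X)=[K]$. For a complete bin $B$ of level $\ell$, define
$$
\mathcal A(B)=\Big\{k:\hat f(B,k)\ge\max_{k'}\hat f(B,k')-2C_1h_\ell\Big\}.\tag{4}
$$
The target users arrive in phases $\ell=1,2,\dots$ of length $T_\ell=\lceil C_T\tau^2\varepsilon_0^{-2}h_\ell^{-2-2d}\rceil$, where $C_T=(2K4^d/\underline c)^2$. The horizon ends by phase $L$. A user in phase $\ell$ finds the level-$\ell$ bin $B$ containing her context.

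- If $B$ is complete, she pulls an arm uniformly from $\mathcal A(B')$, where $B'$ is the smallest complete bin containing her context.
- Otherwise she pulls uniformly from $\mathcal A(B^{\uparrow})$, where $B^\uparrow$ is the parent of $B$.

She then answers the histogram query. At the end of the phase, its users are treated as one batch with $N=T_\ell\varepsilon_0^2$ and statistics $U,V$. For every incomplete $B$ of level $\ell$, we set $\hat f(B,k)=V(B,k)/U(B,k)$ and define $\mathcal A(B)$ by (4), with $k,k'$ restricted to $\mathcal A(B^\uparrow)$. A ratio with zero denominator is set to $0$. This defines $\pi^\eta$.

#### 2.3.5 Summary and discussions

The ratio estimator (3) and the jump-start follow Ma et al. (2025), and the version $\eta=0$ is a thresholded, sample-split form of their bin-wise weights. Arm elimination follows Perchet and Rigollet (2013). Using early messages to design a scalar query is the source of interactive gains in private testing and functional estimation (Berrett and Butucea, 2020; Butucea et al., 2023), and Qin and Bai (2026) weight classifiers by private binary evaluations. Repeated halving of an unresolved set appears in collaborative learning (Blum et al., 2017).

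The new element is the audit against the unresolved set, together with screening. Without screening, a source concentrated on a few cells could earn a large weight and flood all other cells with noise. With it, each restart halves $S$, which bounds the total squared weight.

The analysis holds for any order of the sources, while Theorem 2.5 allows the best adaptive order. This answers question (iii).

## 3 Rare Informative Sources: Three Plateaus

**Corollary 3.1.** *Let $N_m=N\ge1$ for all $m\in[M]$. Suppose that $M_*\ge1$ entries of the profile are $(\gamma_m,\kappa_m)=(\gamma,1)$ and the rest have $\kappa_m=0$. Assume $M\ge M_*^2$ and $N_0\le N^{(1+d)/(1+d+\gamma)}$. Put*
$$
\rho^*=(M_*N)^{-\frac{1+\beta}{2+2d+2\gamma}}.
$$
*For singleton groups, $\rho_\eta=\rho^*$ for each $\eta$. For the size grouping,*
$$
\rho_0=\rho^*\vee N^{-\frac{1+\beta}{2d+2\gamma}},\qquad
\rho_{1/2}=\rho^*\vee N^{-\frac{1+\beta}{d+\beta+2\gamma}},\qquad
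\rho_1=\rho^*\vee\begin{cases}N^{-\frac{1+\beta}{2\beta+2\gamma}},&\gamma\ge1,\\ N^{-\frac{1+d}{2d+2\gamma}},&\gamma\le1.\end{cases}
$$

The condition on $N_0$ says that the target is worth no more than one informative source. Our lower-bound instances use uniform behavior policies, so their informative sources also meet the separate transfer and exploration conditions of Ma et al. (2025).

If $M_*\le N^{1/(d+\gamma)}$, all three rates equal $\rho^*$, and adaptation costs at most logarithmic factors. As $M_*$ grows further, each rate reaches a plateau set by the size of a *single* source. For $\gamma\ge1$, each step from $\eta=0$ to $\frac12$ to $1$ replaces one $d$ in the exponent by $\beta$.

For example, take $\beta=\gamma=1$, $M_*=N^{d+1}$ and $M=M_*^2$. Up to the factor $\log^4n$, the minimax regret per target user is:

| Informative sources | Mechanism | Rate |
|---|---|---|
| known | either | $N^{-1}$ |
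| unknown | interactive | $N^{-1/2}$ |
| unknown | non-interactive | $N^{-2/(d+3)}$ |
| unknown, varying with location | either | $N^{-1/(d+1)}$ |

The four exponents are distinct for $d\ge2$. In particular, no policy attains (2) uniformly in $M$, even up to logarithmic factors.

The interactive plateau has an elbow at $\gamma=1$. For $\gamma>1$, the hardest instances have as many unresolved bins as the margin condition permits. For $\gamma<1$, they have a single wider bin.

## 4 Conclusions and Discussions

Local privacy turns the choice of sources into a statistical problem even when no source is biased. The server can use the average signal of each group and the individual signals of the sources it can recognize. Theorems 2.5 and 2.6 show that, up to logarithmic factors, it can use nothing more.

We have treated fixed $K$ and budgets at most one, and have not optimized the logarithmic factor or the message length. The interactive policy updates its query after each source. We do not know how many rounds are needed to attain $\rho_1$ when the sources are queried in parallel.

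# Supplement

## S1 Proof of the Lower Bound

We hide informative sources among uninformative ones, as Hanneke and Kpotufe (2022) do in a different model, and use paired perturbations in the manner of Paninski (2008). The main tool is the following lemma. It shows that hiding one source among $b$ divides its information by $b$, even under adaptive querying.

### S1.1 A hiding lemma

**Lemma S1.** *Consider a filtration $(\mathcal F_i)$ with finitely many steps. Each step is predictably given at most one label in $[b]$, and label $m$ is used at most $n_m$ times. Let $\xi_i^+,\xi_i^-$ be martingale differences with $|\xi_i^\pm|\le1/2$. Suppose that, for constants $\varsigma$ and $\Sigma_m$, the steps with label $m$ satisfy almost surely*
$$
|\xi_i^+-\xi_i^-|\le\varsigma/\sqrt{n_m},\qquad\sum_i\mathbb E\big[(\xi_i^+)^2+(\xi_i^-)^2\mid\mathcal F_{i-1}\big]\le\Sigma_m .
$$
*Let $W_m^\pm=\prod_i(1+\xi_i^\pm)$, the product being over those steps, and let $\bar W^\pm=b^{-1}\sum_mW_m^\pm$. Then, for an absolute constant $C_2$,*
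$$
\mathbb E\Big[\bar W^+\log\frac{\bar W^+}{\bar W^-}\Big]\le\frac{C_2\varsigma^2}{b^2}\sum_{m=1}^be^{C_2\Sigma_m}.
$$

*Proof.* Sums and products over $i$ refer to the steps with label $m$. For $|p|\le8$ and $|\xi|\le1/2$ we have $(1+\xi)^p\le1+p\xi+C\xi^2$. So the partial products of $(1+\xi_i^\pm)^p\exp\{-C\,\mathbb E[(\xi_i^\pm)^2\mid\mathcal F_{i-1}]\}$ form a supermartingale, and
$$
\mathbb E(W_m^\pm)^p\le e^{C\Sigma_m}.\tag{5}
$$

Put $D_m=W_m^+-W_m^-$ and $y_i=\log(1+\xi_i^+)-\log(1+\xi_i^-)$. By the mean value theorem,
$$
|y_i|\le\frac{2\varsigma}{\sqrt{n_m}},\qquad|y_i-(\xi_i^+-\xi_i^-)|\le\frac{2\varsigma}{\sqrt{n_m}}\big(|\xi_i^+|\vee|\xi_i^-|\big).
$$
The second bound and Cauchy–Schwarz give $\sum_i|\mathbb E[y_i\mid\mathcal F_{i-1}]|\le2\varsigma\sqrt{\Sigma_m}$. By the first bound and Hoeffding's lemma, the sum of the conditionally centered $y_i$ is sub-Gaussian with variance proxy $4\varsigma^2$. Since $|D_m|\le(W_m^+\vee W_m^-)|\sum_iy_i|$, Hölder's inequality and (5) yield
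$$
(\mathbb ED_m^4)^{1/4}\le C\varsigma e^{C\Sigma_m}.\tag{6}
$$

Next define
$$
\Gamma_m=\prod_i\frac{(1+\xi_i^-)^{-1}}{\mathbb E[(1+\xi_i^-)^{-1}\mid\mathcal F_{i-1}]}.
$$
The inequalities $1-\xi\le(1+\xi)^{-1}\le1-\xi+2\xi^2$ give $\Gamma_m\le1/W_m^-\le e^{2\Sigma_m}\Gamma_m$. In particular, $\mathbb E\Gamma_m^2\le e^{C\Sigma_m}$ by (5). Using $\log u\le u-1$, then $\mathbb E\bar W^\pm=1$, and then convexity of $u\mapsto1/u$, we get
$$
\mathbb E\Big[\bar W^+\log\frac{\bar W^+}{\bar W^-}\Big]\le\mathbb E\frac{(\bar W^+-\bar W^-)^2}{\bar W^-}\le\frac1{b^3}\sum_{m,m',m''}e^{2\Sigma_{m''}}\,\mathbb E[D_mD_{m'}\Gamma_{m''}].
$$

Suppose $m,m',m''$ are distinct. The three factors are terminal values of bounded martingales. At each step at most one of them moves, and which one is predictable. Their product is therefore a martingale started at zero, and the term vanishes.

By Hölder's inequality and (6), every other term is at most $C\varsigma^2(e^{C\Sigma_m}+e^{C\Sigma_{m'}}+e^{C\Sigma_{m''}})$. At most $3b$ such triples have a given index in a given position. Summing proves the lemma. ∎

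### S1.2 Construction

Fix an $\eta$-hard pair $(r,v)$. Replacing $v$ by $\lfloor v\rfloor$ preserves hardness and loses at most a factor 2, so let $v$ be an integer. It suffices to prove $\mathcal R_\eta\ge cn_{\mathrm P}vr^{1+d}$.

**Target.** Let $\delta>0$ be a small absolute constant, and put $h=1/\lceil1/(\delta r)\rceil\in[\delta r/2,\delta r]$. Divide $\mathcal X$ into cubes of side $h$ and choose $v\le h^{-d}$ of them. In the $j$-th, place two disjoint open cubes $E_j^+,E_j^-$ of side $h'=h/(10\sqrt d)$, both inside the concentric cube of side $h/2$.

Draw $\omega,\theta\in\{\pm1\}^v$ uniformly and independently, and call $E_j^{\omega_j}$ the $j$-th *hole*. Let $\mathrm P_X$ be uniform and let the rewards be Bernoulli, with
$$
f_1=\frac12+\sum_j\theta_j\varphi_j,\qquad f_k=\frac12\quad(k\ge2),\qquad\varphi_j(x)=c_L\operatorname{dist}\big(x,\mathbb R^d\setminus E_j^{\omega_j}\big),
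$$
where $c_L=C_L\wedge1$. These functions are $C_L$-Lipschitz. Since $\beta\le1\le d$ and $v\le r^{\beta-d}$,
$$
\mathrm P_X(0<f_{(1)}-f_{(2)}\le\Delta)\le v(h')^d\Big(1\wedge\frac{2d\Delta}{c_Lh'}\Big)\le v(h')^{d-\beta}\Big(\frac{2d\Delta}{c_L}\Big)^\beta\le C_\beta\Delta^\beta .
$$
Thus Assumption 2.1 holds.

**Sources.** All sources choose arms uniformly. The context density of source $m$ is $t_{mj}\in[0,1]$ on the $j$-th hole, $2-t_{mj}$ on $E_j^{-\omega_j}$, and $1$ elsewhere. Let $dz$ be the uniform probability measure on $\mathcal X\times[K]\times\{0,1\}$. A record of source $m$ then has density
$$
1-\sum_j\psi_j+\sum_jt_{mj}\Psi_j,\qquad\Psi_j=\psi_j+\theta_jg_j,\tag{7}
$$
where
$$
\psi_j=\mathbf 1_{E_j^{\omega_j}}-\mathbf 1_{E_j^{-\omega_j}},\qquad g_j(x,k,y)=2(2y-1)\mathbf 1\{k=1\}\varphi_j(x).
$$
Both $\Psi_j$ and $g_j$ integrate to zero, with $\|\Psi_j\|_1\le h^d$ and $\|g_j\|_1\le h^{d+1}$.

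To choose $t_{mj}$, put $a_m=\kappa_mr^{\gamma_m}$ and let $\bar a_m$ be its group average. Call $m$ *large* if $a_m>\bar a_m$. A large $m$ is *visible* if $s_m(r)v^\eta>1$, and *hidden* otherwise.

Give each hidden $m$ a *block* of $b_m=\lfloor a_m/\bar a_m\rfloor$ sources from its group, consisting of $m$ and $b_m-1$ sources that are not large. The blocks can be taken disjoint, because the sum of $\lfloor a_m/\bar a_m\rfloor$ over the large members of a group is at most the size of the group.

The base value of $t_{mj}$ is $t_m^0=a_m$ for visible $m$, and $t^0_m=\bar a_m$ otherwise. In the block of each hidden $m$, independently choose a uniform *leader* and raise its value from $\bar a_m$ to $a_m$. For $\eta>0$ the same leader serves all holes. For $\eta=0$ the leaders are drawn independently for each hole.

**Coverage.** A ball of radius $\varrho<h/4$ meets at most one hole. Let $\sigma$ swap each hidden source with its leader at that hole (at any hole, if the ball meets none). On the ball, source $m$ has context density at least $a_{\sigma(m)}\ge\kappa_{\sigma(m)}\varrho^{\gamma_{\sigma(m)}}$, so (1) holds.

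If $\varrho\ge h/4$, the grid cubes meeting $B(x,\varrho)$ lie in $B(x,5\sqrt d\varrho)\cap\mathcal X$. By convexity of $\mathcal X$, this set has volume at most $(5\sqrt d)^d\,\mathrm P_X(B(x,\varrho))$. The holes therefore fill at most half of $B(x,\varrho)\cap\mathcal X$, and (1) holds for any $\sigma$ because $c_0\le1/2$. Every instance thus lies in $\Lambda^{\rm glo}$ when $\eta>0$, and in $\Lambda^{\rm loc}$ when $\eta=0$.

**Information budget.** We have $\sqrt{N_m}\,\bar a_mr^d\le\sqrt2\,\bar s_m(r)$ for all $m$, and $a_m^2/b_m\le4b_m\bar a_m^2$ for hidden $m$. Since the blocks are disjoint, conditions (a)–(c) give
$$
h^{2d+2}\Big\{N_0+\sum_{m=1}^MN_m(t_m^0)^2+\sum_{m\text{ hidden}}\frac{N_ma_m^2}{b_m}\Big\}\le C\delta^4.\tag{8}
$$

### S1.3 Proof of Theorem 2.5

Fix a policy and condition on its public randomness. An $\varepsilon$-LDP kernel with $\varepsilon\le1$ has densities $p(\tilde z\mid z)\in[e^{-\varepsilon},e^\varepsilon]$ with respect to its output law $\mu$ at a fixed input. Thus every message density is at least $1/e$, and
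$$
\Big|\int p(\tilde z\mid z)F(z)\,dz\Big|\le2\varepsilon\|F\|_1\qquad\text{whenever }\int F\,dz=0.\tag{9}
$$
Consequently, record densities $q,q'$ give message laws whose $\chi^2$ divergence, and hence whose Kullback–Leibler divergence, is at most $4e\varepsilon^2\|q-q'\|_1^2$. This is the contraction bound of Duchi et al. (2018), up to the constant.

Fix $j\in[v]$. Let $\Xi$ consist of $\omega$, of $(\theta_l)_{l\ne j}$ and, if $\eta=0$, of the leaders at the other holes. Put $J=[v]$ if $\eta>0$, and $J=\{j\}$ if $\eta=0$. Given $\Xi$, the block of each hidden $m$ has one random leader left, whose density contains the *extra term*
$$
F=(a_m-\bar a_m)\sum_{l\in J}\Psi_l .
$$
Let $\mathbb P^{u,u'}$ be the law of all messages given $\Xi$, with these leaders averaged out, when $\theta_j=u'$ in the extra terms and $\theta_j=u$ everywhere else. The hybrid versions of (7) are still densities, since $|g_j|\le1$. We compare $\mathbb P^{+,+}$ with $\mathbb P^{-,-}$ through $\mathbb P^{-,+}$.

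**Step 1: the base terms.** Given the leaders, changing $u$ changes the density of source $m$ by $2t_m^0g_j$. It changes the density of a target record by at most $2h^{d+1}$ in $L_1$, whatever rule is used. The chain rule, convexity and (8) give
$$
\mathrm{KL}(\mathbb P^{+,+}\,\|\,\mathbb P^{-,+})\le C\delta^4.\tag{10}
$$

**Step 2: the extra terms.** Let $\mathbb P^\circ$ be the law with $\theta_j=-1$ and the extra terms deleted, and let $q^\circ_{m'}$ be the corresponding record densities. For a message $\tilde Z_i$ sent through the kernel $p_i$ by a member $m'$ of a block, put
$$
\xi_i^\pm=\frac{\int p_i(\tilde Z_i\mid z)F^\pm(z)\,dz}{\int p_i(\tilde Z_i\mid z)q_{m'}^\circ(z)\,dz},
$$
where $F^\pm$ is the extra term of that block with $\theta_j=\pm1$.

Making $m'$ the leader multiplies the likelihood by $W^\pm_{m'}=\prod_i(1+\xi_i^\pm)$, the product being over its messages. Let $\bar W^\pm_{\mathcal B}$ be the average of these factors over a block $\mathcal B$. The leaders are independent, so $d\mathbb P^{-,\pm}/d\mathbb P^\circ=\prod_{\mathcal B}\bar W_{\mathcal B}^\pm$. Therefore
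$$
\mathrm{KL}(\mathbb P^{-,+}\,\|\,\mathbb P^{-,-})=\sum_{\mathcal B}\mathbb E_{\mathcal B}\Big[\bar W_{\mathcal B}^+\log\frac{\bar W^+_{\mathcal B}}{\bar W^-_{\mathcal B}}\Big],\tag{11}
$$
where under $\mathbb E_{\mathcal B}$ the extra term $F^+$ is present in every block except $\mathcal B$. Under this law, the $\xi_i^\pm$ of $\mathcal B$ are martingale differences.

Consider the block of a hidden $m$, and label its messages by their sources. Its members satisfy $N_{m'}\le2N_m$. By (9) and $vh^d\le\delta$,
$$
|\xi_i^\pm|\le2e\,\varepsilon_{m'}a_m|J|h^d\le2e\delta\le\tfrac12,\qquad|\xi_i^+-\xi_i^-|\le4e\,\varepsilon_{m'}a_mh^{d+1}.
$$
So Lemma S1 applies with $\varsigma^2=CN_ma_m^2h^{2d+2}$. Because $m$ is hidden,
$$
N_{m'}a_m^2v^{2\eta}h^{2d}\le2\delta^2.\tag{12}
$$
We claim that $\Sigma_{m'}$ can be chosen as a function of $\Xi$ with $\mathbb E_\Xi e^{C_2\Sigma_{m'}}\le2$.

For $\eta\in\{0,1\}$ we have $|J|=v^\eta$. The bound on $|\xi_i^\pm|$ and (12) then allow $\Sigma_{m'}=C\delta^2$, which proves the claim for small $\delta$.

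For $\eta=\frac12$, the kernels $p_i$ of the $n_{m'}$ users are fixed, as are their reference measures $\mu_i$. We may therefore take
$$
\Sigma_{m'}=e\,a_m^2\sum_{i=1}^{n_{m'}}\sum_\pm\int G_i^\pm(\tilde z)^2\,\mu_i(d\tilde z),\qquad G_i^\pm(\tilde z)=\sum_{l=1}^v\int p_i(\tilde z\mid z)\Psi_l(z)\,dz,
$$
with $\theta_j=\pm1$ in $G_i^\pm$. By (9), each summand of $G_i^\pm(\tilde z)$ is bounded by $2\varepsilon_{m'}h^d$. Those with $l\ne j$ are independent and centered under the law of $\Xi$, because $\Psi_l$ averages to zero over $(\omega_l,\theta_l)$. Hoeffding's inequality gives
$$
\mathbb E_\Xi\exp\big\{G_i^\pm(\tilde z)^2/(Cv\varepsilon_{m'}^2h^{2d})\big\}\le2 .
$$
Now $\Sigma_{m'}$ is $2en_{m'}a_m^2$ times an average of the $G_i^\pm(\tilde z)^2$, with weights that do not depend on $\Xi$. Jensen's inequality and (12) prove the claim for small $\delta$.

Lemma S1, (11) and (8) now yield
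$$
\mathbb E_\Xi\,\mathrm{KL}(\mathbb P^{-,+}\,\|\,\mathbb P^{-,-})\le Ch^{2d+2}\sum_{m\text{ hidden}}\frac{N_ma_m^2}{b_m}\le C\delta^4.\tag{13}
$$

**Step 3: regret.** By (10), (13), Pinsker's inequality and the triangle inequality, $\mathbb E_\Xi\mathrm{TV}(\mathbb P^{+,+},\mathbb P^{-,-})\le1/2$ for small $\delta$.

At a point $x$ of the $j$-th hole, a rule loses $\varphi_j(x)$ if it pulls arm 1 when $\theta_j=-1$, or another arm when $\theta_j=1$. Each $\pi_t$ is a function of the messages. Given $\Xi$, its error probability at $x$, averaged over $\theta_j$, is therefore at least $\{1-\mathrm{TV}(\mathbb P^{+,+},\mathbb P^{-,-})\}/2$. Integrating over $x$ and summing over $j$ and $t$, the Bayes regret is at least
$$
\frac{n_{\mathrm P}v}4\int\varphi_1\ge c\,n_{\mathrm P}vr^{1+d}.
$$
Taking the supremum over hard pairs completes the proof. ∎

## S2 Error Analysis

**Lemma S2.** *If $C_\tau$ is large enough, the following hold simultaneously with probability at least $1-n^{-2}$.*

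1. *Every histogram statistic of a source batch or a finished target phase is within $\tau$ of its conditional mean.*
2. *Every audit satisfies $|\hat q_m-\bar q_m|\le\tau|S|^{-\eta}$.*
3. *Whenever a vector $w$ is tried on a cell $I$, we have $|\sum_mw_m\{U_m^{(3)}(I)-q_m(I)\}|\le\tau\|w\|$, and likewise for $V_m^{(3)}(I)$ and its mean.*

*Proof.* Condition on the messages preceding a batch. By Hoeffding's lemma, each centered statistic is sub-Gaussian with variance proxy at most $5N_m/(n_m\alpha_m^2)=180L^2$. For $\eta=1$, the audit error thus has proxy $180L^2/|S|^2$.

For $\eta=\frac12$, one user contributes the sum of $|S|$ signs divided by $\alpha_m$. Given her record, the signs are independent and this contribution has mean in $\{0,1\}$. Its variance proxy is therefore at most $|S|/\alpha_m^2+1/4\le2|S|/\alpha_m^2$, so the audit error has proxy $360L^2/|S|$. There are at most $2K(2n)^d$ cells, and parts 1 and 2 follow by a union bound.

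The same argument gives part 3 for the pooling vectors, which are deterministic. Every other vector is the restriction to an interval of a sequence in which $w_m$ is determined before the third batch of source $m$ is used. Fix the interval and the cell, let $\mathcal M$ be the weighted centered sum, and put $\varsigma_0=20L$.

For each real $\zeta$, the variable $\exp(\zeta\mathcal M-\zeta^2\varsigma_0^2\|w\|^2/2)$ has mean at most one. Take $\zeta=\pm\sqrt t/(\varsigma_0z)$ with $t,z>0$. With probability at least $1-2e^{-t}$,
$$
|\mathcal M|\le\varsigma_0\sqrt t\,\Big(\frac{\|w\|^2}{2z}+z\Big),
$$
and the right side is at most $2\varsigma_0\sqrt t\,\|w\|$ if $z\le\|w\|\le2z$.

A nonzero $w$ has norm between $1/(K2^{dL})$ and $6L\sqrt n$, so $O(L)$ values of $z$ suffice. Take $t=CL$ and a union bound over these values, the cells, and the at most $n^2$ intervals. ∎

From now on we work on this event.

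**Proof of Proposition 2.7.** Let $V/U$ be the ratio in (3). Let $u=\sum_mw_mq_m(I)$, and let $u'$ be the corresponding weighted sum of the means of $V_m^{(3)}(I)$. For $x\in B$, the Lipschitz condition gives $|u'-f_k(x)u|\le C_L\sqrt d\,h_\ell u$. Certification implies $\tau\|w\|\le h_\ell U$, and so $u\le2U$. Hence
$$
|V-f_k(x)U|\le2\tau\|w\|+2C_L\sqrt d\,h_\ell U\le C_1h_\ell U.
$$
The same argument applies to a single batch with $U\ge H_\ell$. ∎

**Proof of Proposition 2.8.** Write $r,v,H$ for $r_\ell,v_\ell,H_\ell$. Every bin of level $\ell$ contains a ball of radius $r$. By (1), every cell of this level satisfies
$$
q_m(I)\ge c_1s_{\sigma(m)}(r),\qquad c_1=c_0\underline c/(\sqrt2K)\le1,\tag{14}
$$
where $\sigma$ may depend on $I$ only if $\eta=0$. If a vector $w$ is tried on $I$ and does not certify it, Lemma S2 gives
$$
\sum_mw_mq_m(I)\le(H+\tau)\|w\|\le2H\|w\|.\tag{15}
$$

*Step 1: pooling.* Take $I\in S^\ell$. For the pooling vector $(\bar s_m(r))_m$, (14) and (15) give $\sum_m\bar s_m(r)^2\le(2H/c_1)^2$.

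For the size grouping, they give the same bound for the sum over each group. Only $O(L)$ groups contain a source with $N_m>1/n$, and the other groups contribute at most $M/n\le1$ in total. In both cases,
$$
\sum_m\bar s_m(r)^2\le CLH^2.\tag{16}
$$

*Step 2: the total weight is small.* Let $\eta>0$, and let $S_m$ be the set on which source $m$ is audited. By screening, $q_m(I)\le2H$ for $I\in S_m$. If $w_m>0$, the audit error is at most $w_m/2$, so
$$
w_m\le2\bar q_m\le4H.
$$
The restarts divide the sources into *epochs*. The weight vector of any epoch has squared norm at most $(16H)^2+(4H)^2$.

Consider an epoch that ends in a restart, so that its vector $w$ has $\|w\|\ge16H$. Let $S'$ and $S''$ be the uncertified sets at its start and end. Summing over its sources with $w_m>0$, define
$$
\Theta=\sum_mw_m\sum_{I\in S_m}q_m(I)=\sum_mw_m|S_m|\bar q_m\ge\frac12|S''|\,\|w\|^2 .
$$
We now bound $\Theta$ cell by cell. For a cell $I\in S'$ that occurs in the sum, let $m^*$ be the last source with which it occurs. The weights of the epoch before $m^*$ did not certify $I$, so they contribute at most $2H\|w\|$ by (15). Source $m^*$ contributes at most $2Hw_{m^*}\le2H\|w\|$. Thus $\Theta\le4H\|w\|\,|S'|$, and
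$$
|S''|\le\frac{8H}{\|w\|}|S'|\le\frac{|S'|}2 .
$$
Since $S^\ell\ne\varnothing$, there are at most $\log_2(K2^{d\ell})$ restarts. Therefore
$$
\sum_{m=1}^Mw_m^2\le CLH^2.\tag{17}
$$

For $\eta=0$, fix $I\in S^\ell$ and use its own weights, with $\hat q_m=U_m^{(2)}(I)$, $\bar q_m=q_m(I)$ and $|S_m|^{-\eta}=1$. Then $w_m\le2q_m(I)$, and (15) gives $\|w\|\le4H$. So (17) holds in this case too.

*Step 3: recognizable sources receive weight.* Suppose $c_1s_{\sigma(m)}(r)v^\eta\ge3\tau$. Since $vr^d\le1$, we have $s_{\sigma(m)}(r)v^\eta\le\sqrt{2n_m}$. Hence $n_m\ge3$, and the source is audited.

As $|S_m|^{-\eta}\le v^{-\eta}$, (14) gives $\bar q_m\ge3\tau|S_m|^{-\eta}$. It follows that $\hat q_m\ge\frac23\bar q_m\ge2\tau|S_m|^{-\eta}$, and so $w_m\ge\frac23c_1s_{\sigma(m)}(r)$. By (17),
$$
\sum_ms_m(r)^2\,\mathbf 1\{c_1s_m(r)v^\eta\ge3\tau\}\le CLH^2.\tag{18}
$$

*Step 4: rescaling.* The right sides of (16) and (18) are at most $C_3L^4r^{-2}$ for a constant $C_3$. Take $\lambda^{1+d}=CL^3$, with $C$ so large that $\lambda^d\ge3\tau/c_1$ and $\lambda^{2+2d}\ge C_3L^4$. This is possible because $3d/(1+d)\ge3/2$.

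We have $s_m(r/\lambda)\le\lambda^{-d}s_m(r)$. Thus any $m$ with $s_m(r/\lambda)v^\eta>1$ is counted in (18). The sums in (b) and (c) at $(r/\lambda,v)$ are therefore at most $\lambda^{-2d}C_3L^4r^{-2}\le(r/\lambda)^{-2}$. ∎

## S3 Proof of the Upper Bound

Each user answers one query, so $\pi^\eta\in\Pi$. For $\eta<1$ all users answer the histogram query, so $\pi^\eta\in\Pi^{\rm ni}$.

We use two facts about hard pairs. First, each constraint in Definition 2.4 is preserved when $r$ decreases with $v$ fixed. Second, $(1/n,n^{d-\beta})$ is hard, so
$$
\rho_\eta\ge n^{-1-\beta}\ge n^{-2}.\tag{19}
$$

**Active arms.** Let $B$ be an incomplete bin of level $\ell$, and let $k\in\mathcal A(B^\uparrow)$. If phase $\ell$ finishes, $U(B,k)$ has conditional mean at least $\sqrt{T_\ell}\,\varepsilon_0\,\underline c\,(h_\ell/4)^d/K\ge2H_\ell$. So $U(B,k)\ge H_\ell$, and the proof of Proposition 2.7 applies. Every estimate used in (4) is thus accurate to $C_1h_\ell$ on its bin.

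By induction on the level, $\mathcal A(B)$ then contains every arm that is optimal at some point of $B$. It follows from (4) that each arm in $\mathcal A(B)$ is within $4C_1h_\ell$ of optimal throughout $B$.

**Regret of one user.** A user in phase $\ell$ draws her arm from the active set of a bin of level $j-1$, for some $j\in\{\ell,\dots,L+1\}$. Either $j=L+1$, or her bin of level $j$ is incomplete. Her loss at the context $x$ is at most
$$
8C_1h_j\,\mathbf 1\{0<f_{(1)}(x)-f_{(2)}(x)\le8C_1h_j\}.
$$
The incomplete bins of level $j$ have total mass at most $C|S^j|r_j^d$, and the displayed event has mass at most $Ch_j^\beta$. Her regret is therefore at most
$$
C\sum_{j=\ell}^Lv_jr_j^{1+d}+Cn^{-1-\beta}.
$$

**Summation.** Put $r_{\mathrm P}=N_0^{-1/(2+2d)}$. The number of users in phases $1,\dots,j$ is at most
$$
n_{\mathrm P}\big\{1\wedge C\tau^2(r_{\mathrm P}/r_j)^{2+2d}\big\}\le n_{\mathrm P}\big\{1\wedge C\tau(r_{\mathrm P}/r_j)^{1+d}\big\}.
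$$
Hence
$$
R(\pi^\eta)\le Cn_{\mathrm P}\sum_{j=1}^Lv_j\big(r_j^{1+d}\wedge\tau r_{\mathrm P}^{1+d}\big)+Cn_{\mathrm P}n^{-1-\beta}.
$$
If $v_j\neq0$, then $((r_j/\lambda)\wedge r_{\mathrm P},\,v_j)$ is $\eta$-hard, by Proposition 2.8 and the first fact. Each summand is therefore at most $(\lambda^{1+d}\vee\tau)\rho_\eta\le CL^3\rho_\eta$.

Together with (19), this gives $R(\pi^\eta)\le Cn_{\mathrm P}\rho_\eta L^4$ on the event of Lemma S2. The complement of that event contributes at most $n_{\mathrm P}n^{-2}\le n_{\mathrm P}\rho_\eta$ to the expectation. This proves Theorem 2.6. ∎

## S4 Proof of Corollary 3.1

Put $\bar r=N^{-1/(2+2d+2\gamma)}$ and $r^*=(M_*N)^{-1/(2+2d+2\gamma)}\le\bar r$. Condition (a) holds for $r\le\bar r$ by the assumption on $N_0$.

For singleton groups, (b) is equivalent to $r\le r^*$ and implies (c). Taking $v=r^{\beta-d}$ gives $\rho_\eta=(r^*)^{1+\beta}=\rho^*$.

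For the size grouping there is one group. The sum in (b) equals $(M_*^2/M)Nr^{2d+2\gamma}$, so (b) also holds for $r\le\bar r$. Condition (c) holds exactly when
$$
r\le r^*\qquad\text{or}\qquad\sqrt N\,r^{d+\gamma}v^\eta\le1,
$$
and either alternative forces $r\le\bar r$. The first alternative contributes $\rho^*$.

For the second, write $v=r^{u-d}$ with $u\in[\beta,d]$. Maximizing $vr^{1+d}=r^{1+u}$ over $r$ gives $N^{-\chi(u)}$, where
$$
\chi(u)=\frac{1+u}{2\{\gamma+(1-\eta)d+\eta u\}}.
$$
This function is nondecreasing if $\gamma+(1-\eta)d\ge\eta$, and decreasing otherwise. The latter happens only when $\eta=1$ and $\gamma<1$. Its minimum is thus at $u=d$ in that case, and at $u=\beta$ in all others. Substituting gives the stated rates. ∎
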